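# Criteria for the eventual shadowing property of ADMM flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Shin and Yun proved that the ADMM flow of a $C^2$ strongly convex function has the eventual shadowing property. We study this property for lower semicontinuous semiconvex functions on a Hilbert space, which need not be smooth, convex or coercive. If the function is bounded below and satisfies a uniform Sard condition, the property holds if and only if every fine chain of nearly critical points stays close to one critical point. For convex functions no side condition is needed: the property is equivalent to the existence of a strong minimizer, and we bound the optimal tracing error from both sides. For a semiconvex $C^{n-1,1}$ function on $\mathbb R^n$, $n\ge2$, that is bounded below and has a bounded critical set, the property holds if and only if the critical set is totally disconnected and the gradient stays away from zero at infinity. For $n\ge3$, this last criterion fails in every class $C^{n-1,\alpha}$ with $\alpha<1$.

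## 1. Introduction

A differential equation that models an optimization method can be computed only up to a small error in each step. A simulation therefore produces a pseudo-orbit, and one would like to know whether some true orbit follows it, at least after a transient. This is the eventual shadowing property of Good and Meddaugh [11].

We consider this question for the alternating direction method of multipliers (ADMM). When the method is applied to $V(x)=g_1(x)+g_2(Ax)$, with $A$ of full column rank, its continuous limit is

$$\dot X\in-\lambda\,\partial V(X),\qquad X(0)=x_0, \tag{1.1}$$

with $\lambda=(A^\top A)^{-1}$; see [9, 10]. For differentiable $V$, the subdifferential $\partial V$ is the gradient. We allow any symmetric positive definite $\lambda$ and, as in [14], call the resulting system the *ADMM flow*.

Jung, Shin and Yun [14] showed that this flow has the eventual shadowing property when $V$ is $C^2$ and strongly convex on $\mathbb R^n$. They also showed that, for convex $V$, the property forces a unique minimizer, and they asked whether it forces strong convexity.

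Other shadowing results rely on hyperbolicity. Examples are [17], for strongly convex functions and perturbed quadratic saddles, and [2], for Morse–Smale semigroups. Sufficient conditions for perturbed gradient flows to end near a minimizer are known from input-to-state stability [7, 19]. The closest nonconvex result we know is due to Bolte, Le, Moulines and Pauwels [5]. For Lipschitz semialgebraic functions that are bounded below and have a bounded set of nearly critical points, they prove that inexact subgradient methods end near the critical set.

In this paper we give conditions that are both necessary and sufficient, without assuming hyperbolicity or compactness. Section 2 states a criterion for semiconvex functions that are bounded below and satisfy a uniform Sard condition. It then gives explicit forms of the criterion for smooth, semialgebraic and convex functions. The convex form contains both results of [14] quoted above and answers their question in the negative. The proofs are in Section 3. In Section 4 we show that the Sard condition cannot be removed, and that the smoothness $C^{n-1,1}$ is optimal on the Hölder scale for $n\ge3$. The curve used there is constructed in the Appendix.

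## 2. Preliminary definitions and statements

Let $H$ be a real Hilbert space and let $\lambda$ be a bounded, self-adjoint, positive and invertible operator. We replace the inner product by $\langle\lambda^{-1}x,y\rangle$. This gives an equivalent norm and turns (1.1) into $\dot X\in-\partial V(X)$. From now on, norms and subgradients refer to the new inner product. Balls are closed.

We call $V:H\to(-\infty,\infty]$ *semiconvex* if it is proper and lower semicontinuous and $V+\frac\omega2\|\cdot\|^2$ is convex for some $\omega\ge0$. *Convex* means that $\omega=0$ is allowed. Every function with a Lipschitz gradient is semiconvex. A vector $\xi$ belongs to $\partial V(x)$ if $V(x)<\infty$ and

$$V(y)\ge V(x)+\langle\xi,y-x\rangle-\tfrac\omega2\|y-x\|^2,\qquad\forall y\in H. \tag{2.1}$$

With the convention $\inf\emptyset=\infty$, put

$$s(x)=\inf\{\|\xi\|:\xi\in\partial V(x)\},\qquad Z_\eta=\{x:s(x)\le\eta\},\qquad \operatorname{Crit}V=Z_0 .$$

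By (2.1), $V$ is bounded below on bounded sets, and

$$|V(x)-V(y)|\le\eta\|x-y\|+\tfrac\omega2\|x-y\|^2,\qquad\forall x,y\in Z_\eta. \tag{2.2}$$

Let $M$ be the closure of $\{V<\infty\}$. The inclusion generates a semiflow $\varphi_t:M\to M$, $t\ge0$. Each curve $X(t)=\varphi_t(x)$ is continuous, and it is locally Lipschitz for $t>0$. We use the following facts ([6, Chapter III], [16, Theorem 3.5]).

- **(F1)** $\|\varphi_t(x)-\varphi_t(y)\|\le e^{\omega t}\|x-y\|$.
- **(F2)** For $t>0$, $s(X(t))$ is finite and $V(X(t))$ is locally Lipschitz. Almost everywhere, $\|\dot X\|=s(X)$ and $\frac d{dt}V(X)=-s(X)^2$.
- **(F3)** $e^{-\omega t}s(X(t))$ is nonincreasing on $[0,\infty)$.

These facts and (2.1) give

$$\|\varphi_t(x)-x\|\le te^{\omega t}s(x) \tag{2.3}$$

and, whenever $V(y)<\infty$,

$$\tfrac12\tfrac d{dt}\|X-y\|^2\le V(y)-V(X)+\tfrac\omega2\|X-y\|^2\quad\text{a.e.} \tag{2.4}$$

**Definition 2.1.** Let $f:M\to M$. A sequence $(x_k)_{k\ge0}$ in $M$ is a *$\delta$-pseudo-orbit* if $\|x_{k+1}-f(x_k)\|\le\delta$ for all $k$. It is *$\epsilon$-shadowed* by $z\in M$ if $\|f^k(z)-x_k\|\le\epsilon$ for all $k$, and *eventually $\epsilon$-shadowed* by $z$ if this holds for all large $k$. The map $f$ has the *eventual shadowing property* if for every $\epsilon>0$ there is $\delta>0$ such that all $\delta$-pseudo-orbits are eventually $\epsilon$-shadowed. As in [14], the flow has this property if $\varphi_T$ has it for some $T>0$.

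An *$\eta$-critical chain* is a finite sequence $a_0,\dots,a_m$ in $Z_\eta$, with $m\ge0$, such that $\|a_{i+1}-a_i\|\le\eta$ for $0\le i<m$.

**Definition 2.2.** We consider three conditions on $V$.

- **(P)** For every $\epsilon>0$ there is $\eta>0$ such that each $\eta$-critical chain lies in a ball of radius $\epsilon$ centered at a critical point.
- **(S)** There is $r>0$ with the following property. For every $\theta>0$ there is $\zeta\in(0,\theta)$ such that, for each ball $B$ of radius $r$, each closed interval of length $\theta$ contains a closed interval of length $\zeta$ disjoint from $V(B\cap Z_\zeta)$.
- **(PS)** Every sequence with $s(x_j)\to0$ has a convergent subsequence.

Condition (S) is a uniform version of the conclusion of Sard's theorem. Condition (PS) is the Palais–Smale condition with no bound on the values. In $\mathbb R^n$ it says that $\liminf_{\|x\|\to\infty}s(x)>0$. All three conditions are unchanged under an equivalent Hilbert norm, so they do not depend on $\lambda$.

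Our main result is the following.

**Theorem 2.3.** *Let $V$ be semiconvex on $H$.*

*(a) If the ADMM flow has the eventual shadowing property, then (P) holds and $\operatorname{Crit}V$ is totally disconnected.*

*(b) Suppose that $V$ is bounded below and satisfies (S) and (P). Then for all $T,\epsilon>0$ there is $\delta>0$ such that every $\delta$-pseudo-orbit of $\varphi_T$ is eventually $\epsilon$-shadowed by a fixed point.*

*Thus, if $V$ is bounded below and satisfies (S), the eventual shadowing property is equivalent to (P).*

The lower bound cannot be omitted. A nonzero continuous linear function satisfies (P) and (S) vacuously, but its flow does not have the property, by Theorem 2.5 below.

In several standard classes the criterion becomes explicit.

**Theorem 2.4.** *Let $V$ be semiconvex and bounded below. In each case below, the ADMM flow has the eventual shadowing property if and only if the stated criterion holds.*

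*(a) Suppose that $\operatorname{Crit}V$ is compact and $V(\operatorname{Crit}V)$ has empty interior. The criterion is that (PS) holds and $\operatorname{Crit}V$ is totally disconnected.*

*(b) Suppose that $V\in C^{n-1,1}_{\rm loc}(\mathbb R^n)$, $n\ge2$, and $\operatorname{Crit}V$ is bounded. The criterion is that $\liminf_{\|x\|\to\infty}\|\nabla V(x)\|>0$ and $\operatorname{Crit}V$ is totally disconnected.*

*(c) Suppose that $V$ is semialgebraic on $\mathbb R^n$. The criterion is that $\liminf_{\|x\|\to\infty}s(x)>0$ and $\operatorname{Crit}V$ is finite.*

*(d) Suppose that $V\in C^{n-1}(\mathbb R^n)$, $n\ge2$, and its derivatives of orders $1,\dots,n-1$ are globally Lipschitz. The criterion is (P).*

Degenerate saddles and infinite critical sets are allowed. For instance, the noncoercive function $\sum_i\cos x_i$ has the property by (d). On the other hand, $\log(1+x^2)$ on $\mathbb R$ fails it by (a), although it is coercive and its only critical point is a nondegenerate minimum.

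We now turn to convex functions. A minimizer $x_*$ is *strong* if every minimizing sequence converges to it; this is Tikhonov well-posedness [8]. Given a minimizer $x_*$ and $a>0$, put

$$G(a)=\sup\{\|x-x_*\|:V(x)-V(x_*)\le a\|x-x_*\|\}\in[0,\infty].$$

Let $\mathcal E_T(\delta)$ be the infimum of those $\epsilon$ for which every $\delta$-pseudo-orbit of $\varphi_T$ is eventually $\epsilon$-shadowed.

**Theorem 2.5.** *Let $V$ be convex on $H$. The ADMM flow has the eventual shadowing property if and only if $V$ has a strong minimizer $x_*$. When $\dim H<\infty$, this is equivalent to $V$ having exactly one minimizer. If $x_*$ is a strong minimizer, the following hold for every $T>0$.*

*(a) For all $\delta>0$,*

$$\tfrac12\,G\!\left(\tfrac{\delta}{2T}\right)\le\mathcal E_T(\delta)\le\delta+G\!\left(\tfrac{2\delta}{T}\right).$$

*(b) Let $p\ge2$. Then $\mathcal E_T(\delta)=O(\delta^{1/(p-1)})$ as $\delta\to0$ if and only if $V(x)-V(x_*)\ge\mu\|x-x_*\|^p$ near $x_*$ for some $\mu>0$.*

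*(c) For all $R,\epsilon>0$ there is $\delta>0$ such that every $\delta$-pseudo-orbit of $\varphi_T$ with $\|x_0-x_*\|\le R$ is $\epsilon$-shadowed by $x_0$.*

So the eventual shadowing property does not imply strong convexity, as $\|x\|^4$ shows. Even a linear tracing error requires only local quadratic growth.

The restriction on $x_0$ in (c) is needed. Take $V(x)=|x|$ on $\mathbb R$. A $\delta$-pseudo-orbit can go from $m(T+\delta)$ to $0$ in $m$ steps. After those steps, any orbit that started within $\epsilon$ of it is at distance at least $m\delta-\epsilon$ from $0$.

## 3. Proof of the theorems

Throughout this section $T>0$ and $f=\varphi_T$. We begin with a descent inequality that tolerates an error in the starting point. It is a form of the a priori estimate for evolution variational inequalities; see [16].

**Lemma 3.1.** *There are $c,C>0$, depending only on $T$ and $\omega$, such that for all $x\in M$ and all $y$ with $V(y)<\infty$,*

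$$V(f(x))+c\big(\|f(x)-y\|^2+s(f(x))^2\big)\le V(y)+C\|x-y\|^2. \tag{3.1}$$

*Proof.* Let $X(t)=\varphi_t(x)$. By (F2) and (F3),

$$V(X(t))\ge V(f(x))+(T-t)e^{-2\omega T}s(f(x))^2,\qquad 0<t\le T.$$

Inserting this in (2.4), we get

$$\frac d{dt}\big(e^{-\omega t}\|X-y\|^2\big)\le2e^{-\omega t}\big(V(y)-V(f(x))\big)-2(T-t)e^{-3\omega T}s(f(x))^2 .$$

Integrate over $[t_0,T]$ and let $t_0\to0$. With $\tau=\int_0^Te^{-\omega t}dt$, the result is

$$e^{-\omega T}\|f(x)-y\|^2+T^2e^{-3\omega T}s(f(x))^2\le\|x-y\|^2+2\tau\big(V(y)-V(f(x))\big).$$

Dividing by $2\tau$ gives (3.1). □

By (2.3) and (3.1), the fixed points of $f$ are exactly the critical points of $V$. Combining this with (2.2), (2.3) and the continuity of $f$, we obtain

$$x_j\to q,\quad s(x_j)\to0\quad\Longrightarrow\quad q\in\operatorname{Crit}V,\quad V(x_j)\to V(q). \tag{3.2}$$

The next lemma moves a pseudo-orbit back and forth through nearly fixed points. This is the classical way in which shadowing forces total disconnectedness; compare [1, 15].

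**Lemma 3.2.** *If $f$ has the eventual shadowing property, then every bounded orbit of $f$ converges to a critical point, and (P) holds.*

*Proof.* Let $z_k=f^k(z)$ be a bounded orbit. Then $V(z_k)$ is bounded below. Summing (3.1) with $x=y=z_k$ over $k\ge1$ gives

$$\|z_{k+1}-z_k\|\to0,\qquad s(z_k)\to0. \tag{3.3}$$

Fix $\epsilon>0$, take the corresponding $\delta$, and put $\eta=\delta/(1+Te^{\omega T})$. Given an $\eta$-critical chain $a_0,\dots,a_m$, repeat the block $a_0,\dots,a_m,a_m,\dots,a_0$ periodically. By (2.3) this is a $\delta$-pseudo-orbit.

Let $(z_k)$ be an orbit that eventually $\epsilon$-shadows it. This orbit is bounded, so its steps tend to zero by (3.3). In every late period it comes within $\epsilon$ of each $a_i$. Since the period is fixed,

$$\limsup_{k\to\infty}\|z_k-a_i\|\le\epsilon,\qquad 0\le i\le m. \tag{3.4}$$

Hence every $\eta$-critical chain has diameter at most $2\epsilon$.

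By (3.3), all sufficiently late finite segments of a bounded orbit are $\eta$-critical chains. As $\epsilon$ is arbitrary, every bounded orbit is a Cauchy sequence. Its limit is fixed by $f$ and is therefore critical. In particular, the orbit in (3.4) converges to a critical point $q$, and $\|q-a_i\|\le\epsilon$ for all $i$. This is (P). □

For the converse, we use gaps in the set of nearly critical values as barriers. Such barriers are familiar under compactness assumptions [4, 5, 13]. Here they are used only inside small balls, where they show that a pseudo-orbit regains less height than it loses in one large step. This is why no compactness is needed.

**Lemma 3.3.** *Let $V$ be bounded below and satisfy (P) and (S), and let $0<\epsilon\le r$. There is $\delta>0$ such that every $\delta$-pseudo-orbit of $f$ eventually stays in a ball of radius $4\epsilon$ centered at a critical point.*

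*Proof.* Take $\eta$ from (P) for this $\epsilon$. Put $\theta=c\eta^2/2$, and take $\zeta$ from (S) for this $\theta$. Choose $0<\delta\le\epsilon$ with

$$C\delta^2<\min\{\zeta,\ c\zeta^2,\ \theta/2\}. \tag{3.5}$$

Let $(x_k)$ be a $\delta$-pseudo-orbit. For $k\ge1$ set

$$y_k=f(x_{k-1}),\qquad v_k=V(y_k),\qquad d_k=\big(\|y_{k+1}-y_k\|^2+s(y_{k+1})^2\big)^{1/2}.$$

Since $\|x_k-y_k\|\le\delta$, Lemma 3.1 with $x=x_k$ and $y=y_k$ gives

$$v_{k+1}+cd_k^2\le v_k+C\delta^2. \tag{3.6}$$

Call the index $k$ *slow* if $d_k\le\eta$, and *fast* otherwise. For a fast index, (3.5) and (3.6) give

$$v_{k+1}\le v_k-\tfrac32\theta. \tag{3.7}$$

We claim that

$$v_j\le v_i+\theta\quad\text{whenever } i,\dots,j-1\text{ are all slow.} \tag{3.8}$$

Indeed, $y_{i+1},\dots,y_j$ is then an $\eta$-critical chain, so it lies in a ball $B$ of radius $r$. Suppose that $v_j>v_i+\theta$. By (S), there is an interval $[b,b+\zeta]\subset(v_i,v_j)$ disjoint from $V(B\cap Z_\zeta)$.

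Let $k\in\{i,\dots,j-1\}$ be the first index with $v_{k+1}\ge b$. Then $v_k<b\le v_{k+1}$. By (3.5) and (3.6), we have $d_k<\zeta$ and $v_{k+1}<b+\zeta$. So $y_{k+1}\in B\cap Z_\zeta$ and $V(y_{k+1})\in[b,b+\zeta]$. This contradiction proves (3.8).

If $k<k'$ are successive fast indices, then (3.7) and (3.8) give $v_{k'}\le v_k-\theta/2$. Since $V$ is bounded below, there are only finitely many fast indices.

Hence there is $N$ such that $y_N,\dots,y_k$ is an $\eta$-critical chain for every $k\ge N$. By (P), the point $y_N$ is within $\epsilon$ of a critical point $q$, and $\|y_k-y_N\|\le2\epsilon$. Therefore $\|x_k-q\|\le4\epsilon$ for all $k\ge N$. □

*Proof of Theorem 2.3.* Lemma 3.2 gives (P) in part (a). Any two points of a connected subset of $\operatorname{Crit}V$ are joined by an $\eta$-critical chain, for every $\eta>0$. By (P) the two points coincide, so $\operatorname{Crit}V$ is totally disconnected. Part (b) follows from Lemma 3.3, because critical points are fixed. □

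To verify (S), we use Bates' form of Sard's theorem [3]: *for $n\ge2$, the critical values of a function in $C^{n-1,1}_{\rm loc}(\mathbb R^n)$ form a set of measure zero.*

**Lemma 3.4.** *Condition (S) holds in each of the following cases:*

*(i) $V$ is convex;*

*(ii) (PS) holds and $V(\operatorname{Crit}V)$ has empty interior;*

*(iii) $V$ has the regularity assumed in Theorem 2.4(d).*

*Proof.* Suppose that the property in (S) fails for $r=1$ and some $\theta>0$. For each large $j$, there are then a unit ball $B_j$ and a number $u_j$ such that every closed interval of length $1/j$ in $[u_j,u_j+\theta]$ meets $V(B_j\cap Z_{1/j})$. So for each $t\in[0,\theta]$ we can choose

$$x_j(t)\in B_j\cap Z_{1/j}\quad\text{with}\quad|V(x_j(t))-u_j-t|\le1/j.$$

In case (i), (2.2) gives $|V(x_j(\theta))-V(x_j(0))|\le2/j$. This is impossible for large $j$.

In case (ii), pass to a subsequence along which $x_j(0)$ converges. By (3.2), $u_j$ converges to some $u$. For each $t$, a further subsequence of $x_j(t)$ converges to a critical point with value $u+t$. Thus $V(\operatorname{Crit}V)$ contains an interval, which is a contradiction.

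In case (iii), put $V_j(x)=V(x_j(0)+x)-u_j$. Both $V_j(0)$ and $\nabla V_j(0)$ tend to zero, and the derivatives of orders $1,\dots,n-1$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{n-1}_{\rm loc}$ to some $V_\infty\in C^{n-1,1}_{\rm loc}$. Along this subsequence, the bounded sequence $x_j(t)-x_j(0)$ accumulates at a critical point of $V_\infty$ with value $t$. This holds for every $t\in[0,\theta]$ and contradicts Bates' theorem. □

*Proof of Theorem 2.4.* (a) Suppose that the flow has the property. By Theorem 2.3(a), the set $\operatorname{Crit}V$ is totally disconnected and (P) holds. Applied to one-point chains, (P) shows that $s(x_j)\to0$ implies $\operatorname{dist}(x_j,\operatorname{Crit}V)\to0$. Since $\operatorname{Crit}V$ is compact, (PS) follows.

Conversely, assume the criterion. Then (S) holds by Lemma 3.4, and it remains to check (P). Given $\epsilon>0$, split the compact totally disconnected set $\operatorname{Crit}V$ into finitely many disjoint compact pieces of diameter at most $\epsilon/2$. Choose $0<d\le\epsilon/2$ so that different pieces are more than $3d$ apart.

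By (PS) and (3.2), there is $0<\eta\le d$ such that every point of $Z_\eta$ is within $d$ of $\operatorname{Crit}V$. (If there is no critical point, this means that $Z_\eta$ is empty.) All points of an $\eta$-critical chain are then within $d$ of the same piece, and so within $\epsilon$ of any point of that piece. Thus (P) holds, and Theorem 2.3(b) applies.

(b) This follows from (a) and Bates' theorem.

(c) By (2.1) and the Tarski–Seidenberg theorem, $\operatorname{Crit}V$ is semialgebraic, so it has finitely many components. If the flow has the property, then $\operatorname{Crit}V$ is totally disconnected and hence finite. Thus $\operatorname{Crit}V$ is finite on either side of the asserted equivalence, and (a) applies.

(d) This follows from Theorem 2.3 and Lemma 3.4(iii). □

For convex functions we need one more lemma. Its parts (ii) and (iii) are of a kind that is standard in the theory of well-posed problems [8].

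**Lemma 3.5.** *Let $V$ be convex with a minimizer $x_*$, and let $a>0$.*

*(i) For $x\in M$, we have $\|f(x)-x_*\|\le\max\{G(a),\ \|x-x_*\|-aT\}$.*

*(ii) $G(a)\le2\sup\{\|y-x_*\|:y\in Z_{2a}\}$.*

*(iii) The minimizer $x_*$ is strong if and only if $G(a)\to0$ as $a\to0$. In finite dimensions, a unique minimizer is strong.*

*Proof.* (i) By (F1), $\ell(t)=\|\varphi_t(x)-x_*\|$ is nonincreasing. Suppose that $\ell(T)>G(a)$. Then $V(\varphi_t(x))-V(x_*)>a\ell(t)$ on $[0,T]$, and (2.4) gives $\ell'\le-a$ almost everywhere. Hence $\ell(T)\le\ell(0)-aT$.

(ii) Let $\ell=\|x-x_*\|>0$ and $V(x)-V(x_*)\le a\ell$. Put $\tau=\ell/(4a)$, and let $y$ minimize $V+\frac1{2\tau}\|\cdot-x\|^2$. Then $(x-y)/\tau\in\partial V(y)$, so

$$\|x-y\|^2\le\tau\big(V(x)-V(y)\big)\le\ell^2/4 .$$

It follows that $s(y)\le2a$ and $\|y-x_*\|\ge\ell/2$.

(iii) The function $G$ is nondecreasing. If a minimizing sequence stays at distance at least $\epsilon$ from $x_*$, then $G(a)\ge\epsilon$ for all $a>0$.

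Conversely, suppose that $G(1/j)>\epsilon$ for all $j$. By convexity, there are points $x_j$ with $\|x_j-x_*\|=\epsilon$ and $V(x_j)-V(x_*)\le\epsilon/j$. So $x_*$ is not strong. In finite dimensions, these points accumulate at a second minimizer. □

*Proof of Theorem 2.5.* Suppose first that $f$ has the eventual shadowing property. We show that $\inf s=0$.

Assume that $s\ge\beta>0$ everywhere. Choose $x$ with $s(x)<\infty$, take the $\delta$ that corresponds to $\epsilon=1$, and put $h=\delta/s(x)$. By (2.3) and (F3), the sequence $x_k=\varphi_{k(T+h)}(x)$ is a $\delta$-pseudo-orbit. Let $z$ eventually $1$-shadow it. By (F1), $\|x_k-f^k(x)\|\le1+\|z-x\|$ for large $k$. Since $x_k=\varphi_{kh}(f^k(x))$, we get from (F2), (2.1) and (F3) that

$$\beta^2kh\le V(f^k(x))-V(x_k)\le s(x)\,(1+\|z-x\|).$$

This is impossible for large $k$.

Thus every $Z_\eta$ with $\eta>0$ is nonempty, and (P) yields a critical point $x_*$. The set $\operatorname{Crit}V=\operatorname{argmin}V$ is convex and totally disconnected, so it equals $\{x_*\}$. Now (P) and Lemma 3.5(ii) give $G(a)\to0$. By Lemma 3.5(iii), $x_*$ is strong.

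Conversely, let $x_*$ be a strong minimizer. For a $\delta$-pseudo-orbit put $\ell_k=\|x_k-x_*\|$. By Lemma 3.5(i), for every $a\ge2\delta/T$,

$$\ell_{k+1}\le\max\{G(a)+\delta,\ \ell_k-aT/2\}. \tag{3.9}$$

With $a=2\delta/T$, this gives $\ell_k\le\delta+G(2\delta/T)$ for all large $k$. This proves the upper bound in (a). Since $G(a)\to0$, it also proves the eventual shadowing property. The finite-dimensional statement follows from Lemma 3.5(iii).

By Lemma 3.5(i) and (iii), every true orbit converges to $x_*$. If $y\in Z_{\delta/T}$, the constant sequence $y$ is a $\delta$-pseudo-orbit by (2.3). Hence $\mathcal E_T(\delta)\ge\|y-x_*\|$, and Lemma 3.5(ii) gives the lower bound in (a).

By (a), the rate in (b) is equivalent to a bound $G(a)\le La^{1/(p-1)}$ for small $a$. Local growth of order $p$ gives such a bound directly, because $G(a)\to0$. Conversely, assume the bound. For small $\ell=\|x-x_*\|>0$, put $a=(\ell/(2L))^{p-1}$. Then $G(a)<\ell$, so

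$$V(x)-V(x_*)>a\ell=(2L)^{1-p}\ell^p .$$

For (c), choose $a$ with $G(a)\le\epsilon/4$, an integer $N\ge2R/(aT)$, and $\delta\le\min\{aT/2,\epsilon/4,\epsilon/N\}$. By (3.9), both $x_k$ and $f^k(x_0)$ are within $\epsilon/2$ of $x_*$ for $k\ge N$. For $k\le N$, (F1) gives $\|x_k-f^k(x_0)\|\le k\delta\le\epsilon$. □

## 4. Nonshadowing below the Sard threshold

In this section we show that (S) cannot be removed from Theorem 2.3(b), and that $C^{n-1,1}$ cannot be replaced by $C^{n-1,\alpha}$ in Theorem 2.4(b). Let $C_b^{n-1,\alpha}$ be the Banach space of functions on $\mathbb R^n$ whose derivatives of orders $0,\dots,n-1$ are bounded and whose derivatives of order $n-1$ are $\alpha$-Hölder.

**Theorem 4.1.** *Let $n\ge3$ and $0<\alpha<1$, and let $\lambda$ be symmetric positive definite. There is a function $V$ with $V-\frac12\|\cdot\|^2\in C_b^{n-1,\alpha}$ such that $\operatorname{Crit}V$ is compact and totally disconnected, but the ADMM flow does not have the eventual shadowing property.*

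Such a function is $C^2$, semiconvex and bounded below, and $\|\nabla V(x)\|\to\infty$ as $\|x\|\to\infty$. The proof of Theorem 2.4(a) shows that it satisfies (P).

The construction starts from Whitney's function that is not constant on an arc of critical points [21]. Hurley [13] gave a gradient flow on $\mathbb R^3$ with chain recurrent points that are not equilibria. Here the critical set must also be totally disconnected, since otherwise Theorem 2.3(a) already excludes the property.

We use orthonormal coordinates for the inner product of Section 2, and write $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. The following lemma is proved in the Appendix.

**Lemma 4.2.** *There are an oriented Jordan curve $J\subset\mathbb R^n$, a compact totally disconnected set $K\subset J$ containing $\mathbf 0$ and $\mathbf 1$, and a continuous map $\bar w:J\to\mathbb R/\mathbb Z$ of degree one, with the following properties.*

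*(i) Each component of $J\setminus K$ is an open straight segment, called an edge, on which $\bar w$ is constant.*

*(ii) Each point of $K$ has a neighborhood $U$ and a function $W\in C_b^{n-1,\alpha}$, of class $C^\infty$ off $J$, such that $W\equiv\bar w\pmod1$ and $\nabla W=0$ on $J\cap U$.*

*Proof of Theorem 4.1.* Let $\nu$ be the positively oriented unit tangent on the edges.

*Step 1: descent along one segment.* Let $I=[a,b]$ be a nondegenerate closed segment inside an edge, oriented from $a$ to $b$. We construct $\Phi_I\in C_b^{n-1,\alpha}$, smooth off $J$, with two properties. On the relative interior of $I$, the vector $-\nabla\Phi_I$ is a positive multiple of $\nu$. On the rest of $J$, $\nabla\Phi_I=0$.

Lift $\bar w$ to a continuous real function $u$ on the positively oriented arc of $J$ from $b$ to $a$. Since $\bar w$ has degree one and is constant on $I$, we have $u(a)=u(b)+1$. Let $h$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $h'>0$ on $(0,1)$. Extend $u$ continuously to $I$ by the expression

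$$u(a)-h\!\left(\frac{\langle x-a,b-a\rangle}{\|b-a\|^2}\right). \tag{4.1}$$

Every point of $J$ has a neighborhood $U$ and a function $u_U$ that equals $u$ and has the required gradient on $J\cap U$. Near a point of $I$, take (4.1). Near a point of $K$, take $W$ plus an integer. Near any other point, take a constant.

Choose finitely many such $U$ covering $J$, and functions $\chi_U\in C_c^\infty(U)$ whose sum is $1$ near $J$. Put $\Phi_I=\sum\chi_Uu_U$. On $J$ we have

$$\nabla\Phi_I=\sum\chi_U\nabla u_U+u\sum\nabla\chi_U=\sum\chi_U\nabla u_U ,$$

so $\Phi_I$ has both properties.

*Step 2: descent along all edges.* Choose segments $I_1,I_2,\dots$ as in Step 1 whose relative interiors cover $J\setminus K$. Put $O=\mathbb R^n\setminus J$. If $\kappa_j>0$ decrease fast enough, the series $\Phi=\sum\kappa_j\Phi_{I_j}$ converges in $C_b^{n-1,\alpha}$ and in $C^\infty_{\rm loc}(O)$. Take $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $J$, and set

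$$V_0=\Phi+\tfrac12(1-\chi)\|x\|^2 .$$

Then $\nabla V_0=0$ on $K$, and $-\nabla V_0$ is a positive multiple of $\nu$ on $J\setminus K$.

*Step 3: the critical set.* Morse functions are dense in $C^\infty(O)$ for the strong topology [12, Chapter 6, Theorem 1.2]. So there is $\Psi\in C^\infty(O)$ such that $V_0+\Psi$ is a Morse function on $O$ and

$$\|D^j\Psi(x)\|\le\min\{1,\operatorname{dist}(x,J)^2\},\qquad 0\le j\le n.$$

Extended by zero, $\Psi$ is $C^n$ on $\mathbb R^n$. Its derivatives up to order $n$ are bounded and vanish on $J$.

Put $V=V_0+\Psi$. Then $V-\frac12\|\cdot\|^2\in C_b^{n-1,\alpha}$, so $\operatorname{Crit}V$ is compact. Critical points in $O$ are isolated. A connected subset of $\operatorname{Crit}V$ with more than one point would therefore lie in $K$, which is impossible. Hence $\operatorname{Crit}V$ is totally disconnected.

*Step 4: a circulating pseudo-orbit.* The field $\nabla V$ is Lipschitz and agrees with $\nabla V_0$ on $J$. So the flow fixes $K$, and each edge is an orbit traversed in the positive direction.

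Suppose that $f=\varphi_T$ has the eventual shadowing property, and take $\delta\le1/4$ corresponding to $\epsilon=1/4$. Let $\psi:\mathbb R\to J$ be a positively oriented periodic parametrization. The map $f|_J$ has an increasing lift $\hat f$ that fixes $\psi^{-1}(K)$ pointwise and satisfies $\hat f(t)\ge t$.

Choose $\kappa>0$ such that $|t-t'|\le\kappa$ implies $\|\psi(t)-\psi(t')\|\le\delta$. Define $t_0=0$ and $t_{k+1}=\hat f(t_k)+\kappa$. Then $x_k=\psi(t_k)$ is a bounded $\delta$-pseudo-orbit, and $t_k\to\infty$.

If $t\in\psi^{-1}(K)$ and $t_k\le t<t_{k+1}$, then $t_{k+1}\le\hat f(t)+\kappa=t+\kappa$. Hence $x_k$ comes within $\delta$ of each of $\mathbf 0$ and $\mathbf 1$ infinitely often.

An orbit that eventually $\epsilon$-shadows $(x_k)$ is bounded, so it converges by Lemma 3.2. Its limit is within $1/2$ of both $\mathbf 0$ and $\mathbf 1$. This contradicts $\|\mathbf 1-\mathbf 0\|=\sqrt n>1$. □

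## 5. Conclusion

For a semiconvex objective that is bounded below and satisfies (S), eventual shadowing of the ADMM flow is decided by the nearly critical points alone. In particular, it depends neither on $\lambda$ nor on the time step. For convex objectives it is equivalent to well-posedness of the minimization problem, and the growth of the objective controls the tracing error from both sides. For nonconvex objectives on $\mathbb R^n$, $n\ge3$, the criterion of Theorem 2.4(b) holds in $C^{n-1,1}$ and fails in every lower Hölder class $C^{n-1,\alpha}$.

When a nonconvex objective is unbounded below or violates (S), we have obtained only the necessity of (P). A complete criterion in those cases is not given here.

## 6. Appendix

We prove Lemma 4.2 by applying Whitney's construction [21] to an arc of Osgood type [18].

*The cubes.* Put $N=3^n$, $\sigma=n-1+\alpha$ and $\rho=N^{-1/\sigma}$. Since $\sigma<n$, we have $\rho<1/3$. Let $L_0,L_1,L_2\subset[0,1]$ be closed intervals of length $\rho$, listed from left to right and separated by two gaps of length $g=(1-3\rho)/2$. Their $n$-fold products are $N$ disjoint cubes in $Q=[0,1]^n$.

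These cubes can be ordered as $Q_1,\dots,Q_N$, with a pair of opposite vertices $p_i,q_i$ of each $Q_i$, so that the following holds: $p_1=\mathbf 0$, $q_N=\mathbf 1$, and each *link* $[q_i,p_{i+1}]$ crosses one gap parallel to a coordinate axis.

This is Peano's ordering, and it is obtained by induction on $n$. For $n=1$, go from left to right. For the inductive step, traverse the layers $x_n\in L_0,L_1,L_2$ by the $(n-1)$-dimensional ordering forward, backward and forward. Within each layer, cross the cubes alternately upward and downward in $x_n$, starting upward. A layer has an odd number of cubes, so its traversal ends on its top face, directly below the starting point of the next layer.

On an open link, exactly one coordinate lies in a gap. Hence the cubes and the open links are pairwise disjoint.

*The arc.* Let $S_i$ be a similarity of ratio $\rho$ that maps $Q$ onto $Q_i$, with $S_i\mathbf 0=p_i$ and $S_i\mathbf 1=q_i$. Divide $[0,1]$ into $2N-1$ equal intervals. By the contraction principle, there is a continuous path $\gamma:[0,1]\to Q$ from $\mathbf 0$ to $\mathbf 1$ with the following form. On the $(2i-1)$-th interval it is $S_i\circ\gamma$, with the parameter rescaled. On the $2i$-th interval it traverses the $i$-th link at constant speed.

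The path is injective. Otherwise, choose $t\ne t'$ with $\gamma(t)=\gamma(t')$ and $|t-t'|$ maximal. By disjointness, both lie in the same odd interval, and rescaling produces such a pair that is farther apart.

Let $\Gamma$ be the image of $\gamma$, and let $K_0\subset\Gamma$ be the Cantor set generated by the maps $S_i$. The components of $\Gamma\setminus K_0$ are the open links and their images under compositions of the $S_i$.

The contraction principle also gives a continuous function $w:\Gamma\to[0,1]$ with $w(\mathbf 0)=0$, $w(\mathbf 1)=1$ and

$$w(S_ix)=\frac{i-1+w(x)}N,\qquad w=\frac iN\ \text{ on the $i$-th link}.$$

It is constant on each component of $\Gamma\setminus K_0$.

*The Hölder estimate.* We claim that, for some $L>0$,

$$|w(x)-w(y)|\le L\|x-y\|^\sigma,\qquad\forall x,y\in\Gamma. \tag{6.1}$$

For $x\in\Gamma\setminus\{\mathbf 0\}$, let $m$ be the largest integer with $x\in[0,\rho^m]^n$. Then $w(x)\le N^{-m}=\rho^{m\sigma}$ and $\|x\|>\rho^{m+1}$. The same argument applies at $\mathbf 1$. Thus

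$$|w(x)-w(e)|\le\rho^{-\sigma}\|x-e\|^\sigma,\qquad e\in\{\mathbf 0,\mathbf 1\}. \tag{6.2}$$

Since $N\rho^\sigma=1$, the quotient $|w(x)-w(y)|/\|x-y\|^\sigma$ is invariant under each $S_i$. To prove (6.1), we may therefore assume that $x$ and $y$ do not lie in the same cube $Q_i$. Call the cubes and the closed links *pieces*. There are three cases.

- If $x$ and $y$ lie on the same link, then $w(x)=w(y)$.
- If they lie in disjoint pieces, then $\|x-y\|$ is bounded below by a positive constant, while $|w(x)-w(y)|\le1$.
- Otherwise, one point, say $x$, lies in a cube, and $y$ lies on a link attached to that cube at a vertex $e$. Then $w(y)=w(e)$ and $\|x-y\|\ge\|x-e\|$, so the rescaled form of (6.2) applies.

This proves (6.1).

*Extension and closing up.* Let $e_1$ be the first coordinate vector, and put

$$D=\Gamma\cup[-e_1,\mathbf 0]\cup[\mathbf 1,\mathbf 1+e_1].$$

Extend $w$ by $0$ on the first added segment and by $1$ on the second. By the same case distinction, (6.1) holds on $D$ with a possibly larger $L$.

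We now apply Whitney's extension theorem [20, Chapter VI, Theorem 4] in the following form. A function that satisfies (6.1) on a compact set $D$ has an extension $W\in C_b^{n-1,\alpha}$ that is $C^\infty$ off $D$ and whose derivatives of orders $1,\dots,n-1$ vanish on $D$.

Let $\Lambda$ be the polygonal arc with successive vertices

$$\mathbf 1,\quad\mathbf 1+e_1,\quad(2,-1,\dots,-1),\quad-\mathbf 1,\quad-e_1,\quad\mathbf 0.$$

It meets $Q$ only at its endpoints, so $J=\Gamma\cup\Lambda$ is a Jordan curve. Orient $J$ by $\gamma$. Let $K$ be the union of $K_0$ and the vertices of $\Lambda$. Define $\bar w=w\bmod1$ on $\Gamma$ and $\bar w=0$ on $\Lambda$.

Then $\bar w$ is continuous and has degree one, and (i) holds. Property (ii) holds with the extension $W$ at the points of $K_0$, and with the zero function at the remaining vertices. □
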